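\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{Proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\med}{\mathop{\rm med}}

\title{Neural Network Realization of Algorithms with Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many functions that deep ReLU networks produce efficiently, including the iterates of refinement equations, come from algorithms that branch: they test a sign and then act discontinuously. A ReLU network cannot do this, and such algorithms have been converted into networks one at a time. In this paper, we determine the dimensions in which the conversion never costs more than a constant factor. In one variable, every continuous function computed by affine operations and branching is exactly the output of a ReLU network of comparable width and depth. In two or more variables this is false. We construct a continuous function on the square that is computed in $O(n)$ steps with a fixed number of registers, while every ReLU network that outputs it, whatever its architecture and real weights, has at least $cn^2/\log^3 n$ nonzero parameters. This function is nevertheless a uniform limit of outputs of networks of fixed width and depth $O(n)$. We also give a condition, met by cascade algorithms, under which branching can be removed in every dimension.
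\end{abstract}

\section{Introduction}

Upper bounds in Neural Network Approximation are often proved in two steps; see the survey \cite{DHP}. One finds a fast algorithm for a Continuous Piecewise Linear (CPwL) approximant, and then turns that algorithm into a network. The second step is troublesome when the algorithm branches, because its intermediate values then jump even though its result does not. In this paper, we ask whether this step can cost more than a constant factor.

As in \cite{DHP}, let $\Upsilon^{W,L}({\rm ReLU};d,1)$ be the set of outputs of fully connected ReLU networks with $d$ inputs, one output, width $W$ and depth $L$. We shorten this to $\Upsilon^{W,L}(d)$ and view its elements as functions on $[0,1]^d$. Of special interest are the sets $\Sigma_n=\Upsilon^{C',Cn}(d)$, with $C,C'$ fixed, which depend on $O(n)$ parameters.

The model case is the refinement operator $Vg(x)=\sum_{j=0}^Nc_jg(2x-j)$. Daubechies et al.\ \cite{DDD} proved that $V^ng\in\Sigma_n$ for every CPwL function $g$ supported on $[0,N]$, and deduced that refinable functions are approximated with exponential accuracy. The cascade algorithm evaluates $V^ng(x)$ in $O(n)$ steps, but each step chooses between two matrices according to a binary digit of $x$. Most of the work in \cite{DDD} goes into hiding these jumps. Other devices have since been found for vector valued and affine refinement \cite{BG1,BG2}, for nonstationary masks \cite{LW}, for dyadic refinement in the plane \cite{G1}, and for general lattice dilations \cite{GB,G2}. Each of them uses the structure of the cascade. The same obstacle appears in the algorithmic constructions of Huybrechs \cite{Huy} and of Hertrich and Sering \cite{HS}, and the latter authors ask how much is lost by giving up branching.

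To state the general question, let $\chi(t):=1$ for $t\ge0$ and $\chi(t):=0$ for $t<0$. A \emph{gated network} is defined like a fully connected ReLU network, except that each node outputs
\begin{equation}\label{gate}
a\,\chi(b),
\end{equation}
where $a$ and $b$ are two affine functions of the outputs of the preceding layer. We call $b$ the \emph{test} of the node, and we denote by $\Gamma^{W,L}(d)$ the set of outputs of gated networks of width $W$ and depth $L$. Up to constant factors, these are the functions computed in $L$ steps on $W$ real registers by affine maps and instructions of the form ``if $b\ge0$ then $a$ else $a'$''. The choice $a=b$ gives a ReLU node, so that
$$
\Upsilon^{W,L}(d)\subset\Gamma^{W,L}(d)\cap C([0,1]^d).
$$
Our main result says that this inclusion can be reversed, up to constants, exactly when $d=1$.

\begin{theorem}\label{T:main}
There are absolute constants $C,c>0$ for which the following hold.

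\smallskip\noindent
{\rm (i)} For all $W,L\ge1$, we have $\Gamma^{W,L}(1)\cap C([0,1])\subset\Upsilon^{CW,CL}(1)$.

\smallskip\noindent
{\rm (ii)} For $d\ge2$ and all large $n$, there is a function $F_n\in\Gamma^{C,Cn}(d)\cap C([0,1]^d)$ such that every ReLU network that outputs $F_n$ on $[0,1]^d$ has at least
$$
c\,\frac{n^2}{\log^3n}
$$
nonzero parameters. The network may have any feed-forward architecture and any real weights.
\end{theorem}

Part (i) describes the univariate sets $\Sigma_n$ up to their constants, and it contains the main theorem of \cite{DDD}. Its proof is short, and most of the paper concerns part (ii). The usual lower bounds, which count linear pieces or parameters, cannot give (ii), since they apply equally to gated networks. No argument that survives uniform limits can give it either: we show in Section \ref{S:approx} that $F_n$ lies in the closure of $\Sigma_n$. To our knowledge, no superlinear separation between ReLU networks and branching algorithms has appeared before, even in growing dimension.

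The proof of (ii) rests on the fact that a network cannot divide. The function $F_n$ depends on a vector $\theta$ of real constants, and it has exponentially many vertices, at each of which many linear pieces meet. A network must assemble all the pieces at a vertex from a short list of affine functions vanishing there. We arrange matters so that this forces its weights, as algebraic functions of $\theta$, to be singular on a large set. A count of Betti numbers shows that a small number of weights cannot have that many singularities. Degree and topological invariants have long been used for lower bounds in algebraic complexity \cite{Str,BO,Yao}. Here they are applied to the variety of admissible weights. Lemma \ref{L:system} and Proposition \ref{P:move}, which carry this out, may be useful for other questions of exact representation.

Section \ref{S:prelim} collects some elementary constructions, and Section \ref{S:main} proves Theorem \ref{T:main}. Section \ref{S:approx} deals with approximation. In Section \ref{S:refine}, we prove that branching can be removed in every dimension when only a few tests can vanish at once, and we relate this to refinement and subdivision.

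\section{Preliminaries}\label{S:prelim}

In this section, we fix our conventions and record how gates are used and how they are imitated. The constants $C,c$ may change from line to line.

\subsection{ReLU networks}

We write $t_+:=\max\{t,0\}$. A general ReLU network has nodes $1,\dots,U$. The \emph{pre-activation} $z_i$ of node $i$ is an affine function of the inputs and of the values $(z_j)_+$, $j<i$, and the output $z_{U+1}$ has the same form. The parameters are the coefficients of these affine functions, biases included. A node whose coefficients all vanish can be deleted, so we may assume that a network with $P$ nonzero parameters has $U\le P$ nodes.

For layered networks, we use freely the standard rules for composition and for running networks side by side \cite{DHP}. A value is passed forward by $t=t_+-(-t)_+$. Every fixed CPwL function, such as a minimum or a median, is the output of a fixed ReLU network \cite{ABMM}.

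\subsection{Binary bits}\label{SS:bits}

For $\sigma\in\{0,1\}^k$, let $[\sigma]:=\sum_{j=1}^k\sigma_j2^{k-j}$. Given two real numbers $\xi,\zeta$, the recursion
\begin{equation}\label{bits}
\xi_0:=\xi,\qquad \sigma_j:=\chi(2\xi_{j-1}-\zeta),\qquad \xi_j:=2\xi_{j-1}-\sigma_j\zeta,\qquad j=1,\dots,k,
\end{equation}
produces a word $\sigma$ and the residual $\xi_k=2^k\xi-[\sigma]\zeta$. We call this \emph{reading $k$ bits from $(\xi,\zeta)$}. If a word $\tau\in\{0,1\}^k$ satisfies
\begin{equation}\label{sector}
[\tau]\zeta<2^k\xi<([\tau]+1)\zeta,
\end{equation}
then $\zeta>0$ and $\xi/\zeta$ lies in the open dyadic interval labelled by $\tau$. In this case $\sigma=\tau$, and none of the tests in \eqref{bits} vanishes.

A gated network multiplies a register $r$ by a bit $e$ through $r\chi(e-1/2)$. So it performs \eqref{bits} with fixed width and depth $O(k)$, and it can read a block of bits again if it keeps a copy of the residual at the start of the block. While reading bits $e_1,\dots,e_k$, it can also multiply a register by $\kappa_0+\sum_je_j\kappa_j$, for any constants $\kappa_j$, by accumulating the terms one at a time.

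\subsection{Soft gates}\label{SS:soft}

For $\mu>0$, the function
\begin{equation}\label{soft}
\Pi_\mu(a,b):=\big(a-\mu(-b)_+\big)_+-\big(-a-\mu(-b)_+\big)_+
\end{equation}
is the output of two ReLU layers. It equals $a\chi(b)$ if $b\ge0$, and also if $b<0$ and $\mu|b|\ge|a|$. It is a variant of the product used in \cite[\S3.3]{DDD}.

Let $f\in\Gamma^{W,L}(d)$ be continuous on $[0,1]^d$. At the cost of one more layer, of width $2d$, we replace each input $x_i$ by $(x_i)_+-(x_i-1)_+$, so that $f$ becomes continuous on $\R^d$. By induction on the layers, there is a finite union $H$ of hyperplanes with the following property: on each component of $\R^d\setminus H$, all the quantities $a,b$ are affine functions of the input, and each test either vanishes identically or has no zero. For $y\notin H$, let $\ell_y$ be the affine function obtained by freezing every factor $\chi(b)$ at the value it has for the input $y$. Then $f=\ell_y$ on the component that contains $y$.

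\begin{lemma}\label{L:soft}
For any compact sets $K\subset\R^d\setminus H$ and $K'\subset\R^d$, there is a ReLU network of width $C(W+d)$ and depth $CL$ whose output satisfies $\Psi(y,x)=\ell_y(x)$ for $y\in K$, $x\in K'$. The constant $C$ is absolute.
\end{lemma}

\begin{Proof}
Run two copies of the gated network, on the inputs $y$ and $x$, and let both use the tests of the first copy. The second copy then outputs $\ell_y(x)$. On $K\times K'$, all the values $a$ are bounded and all negative tests are bounded away from zero. So for large $\mu$, replacing every gate by $\Pi_\mu$ changes no value.
\end{Proof}

\section{Proof of the main theorem}\label{S:main}

We first dispose of the univariate case. The remaining subsections construct the function in part (ii), turn a network for it into a system of polynomial equations, and show that this system is in general not solvable.

\subsection{Functions of one variable}

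\noindent{\bf Proof of Theorem \ref{T:main}(i):}
We use the notation of \S\ref{SS:soft}, where $H$ is now a finite set. Suppose that $[x-h,x+h]$ contains at most one point of $H$ and that $x\pm h\notin H$. We claim that
\begin{equation}\label{median}
f(x)=\med\Big\{\ell_{x-h}(x),\ \ell_{x+h}(x),\ \frac{f(x-h)+f(x+h)}2\Big\}.
\end{equation}
Since $f$ is continuous, on this interval it is either the maximum or the minimum of $\ell_{x-h}$ and $\ell_{x+h}$. In the first case it is convex, so $f(x)$ is the larger of the first two entries and is at most the third. The second case is symmetric. This proves \eqref{median}.

Choose $0<\delta<1/3$ so that distinct points of $H$ are more than $8\delta$ apart. Apply Lemma \ref{L:soft} with $K'=[-1,2]$ and $K=\{y\in K':{\rm dist}(y,H)\ge\delta/2\}$. Let $S_h(x)$ be the right side of \eqref{median}, with $\ell_y(x)$ replaced by $\Psi(y,x)$ and $f(y)$ by $\Psi(y,y)$.

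Let $x\in[0,1]$ and $h\in\{\delta,2\delta,3\delta\}$. Then $S_h(x)=f(x)$ unless some $z\in H$ satisfies $\big||x-z|-h\big|<\delta/2$. At most one point of $H$ lies within $4\delta$ of $x$, so this happens for at most one of the three values of $h$. Hence $f=\med\{S_\delta,S_{2\delta},S_{3\delta}\}$ on $[0,1]$, and the right side is in $\Upsilon^{CW,CL}(1)$.
\hfill$\Box$

\subsection{A function of two variables}\label{SS:F}

Let $m\ge32$, $k:=\lceil2\log_2m\rceil$ and $M:=4km$. Fix $\theta\in(0,1/m)^m$. To a block of bits $e\in\{0,1\}^{2m}$ we assign the number
\begin{equation}\label{rho}
\rho(e):=1+\sum_{i=1}^me_i\theta_i+\sum_{i=1}^me_{m+i}2^{-i}\in[1,3).
\end{equation}
A word $p\in\{0,1\}^M$ consists of $2k$ such blocks, and we denote their numbers by $a_1,b_1,\dots,a_k,b_k$. These numbers, and all quantities formed from them, depend on $p$. We show this in the notation only when necessary. Let
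\begin{equation}\label{ABD}
A:=\prod_{j=1}^ka_j,\qquad B:=\prod_{j=1}^kb_j,\qquad D:=\sum_{j=1}^k\prod_{i\ne j}a_ib_i .
\end{equation}
For $\sigma\in\{0,1\}^k$, put $h_j:=a_j$ if $\sigma_j=1$ and $h_j:=b_j$ if $\sigma_j=0$, and let
$$
\alpha_\sigma:=\sum_{j:\,\sigma_j=1}\ \prod_{i\ne j}h_ib_i,\qquad
\beta_\sigma:=\sum_{j:\,\sigma_j=0}\ \prod_{i\ne j}h_ia_i,\qquad
\gamma_\sigma:=\prod_{j=1}^kh_j .
$$
Comparing the terms with the same index $j$, we find
\begin{equation}\label{syz}
\alpha_\sigma A+\beta_\sigma B=\gamma_\sigma D .
\end{equation}
It is well known that three polynomials can have complicated relations \cite{Br}. What matters here is that \eqref{syz} gives $2^k$ relations, each of which is cheap to evaluate.

For each $p$, we use the coordinates $(u,y)$ in the plane, where $u:=2^Mx-[p]$. Since $D\ge kAB/9$ and $k\ge10$, the point $v_p$ with coordinates $(u,y)=(A/D,B/D)$ satisfies $0<u,y<1$. In particular, it is interior to the unit square. The three affine functions
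$$
\xi:=Du-A,\qquad \zeta:=Dy-B,\qquad \ell_{p,\sigma}:=\gamma_\sigma-\alpha_\sigma u-\beta_\sigma y
$$
vanish at $v_p$, the last one because of \eqref{syz}. With a large constant $\Lambda$, we define
\begin{equation}\label{defF}
F_{p,\sigma}:=\Big(\min\big\{u,\ 1-u,\ \Lambda(2^k\xi-[\sigma]\zeta),\ \Lambda(([\sigma]+1)\zeta-2^k\xi),\ |\ell_{p,\sigma}|\big\}\Big)_+,
\qquad F^\theta:=\sum_{p,\sigma}F_{p,\sigma}.
\end{equation}
This is a CPwL function.

\begin{lemma}\label{L:F}
We have $F^\theta\in\Gamma^{C,Ckm}(2)$. If $\Lambda$ is large enough, then for all $p$ and $\sigma$, every neighborhood of $v_p$ contains a nonempty open set on which $F^\theta=\ell_{p,\sigma}$ or on which $F^\theta=-\ell_{p,\sigma}$.
\end{lemma}

\begin{Proof}
Given $(x,y)$, read $M$ bits from $(x,1)$ to get a word $p$, and then read $k$ bits from the corresponding pair $(\xi,\zeta)$ to get a word $\sigma$. By \eqref{sector}, all terms of $F^\theta$ other than $F_{p,\sigma}$ vanish at $(x,y)$. So it is enough to evaluate this one term.

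We make three passes over the bits of $x$. The first gives the residual $u$. For the other two, note that the recursion
$$
(r,r')\longmapsto(\omega_jr,\ \omega_jr'+\epsilon_jr),\qquad j=1,\dots,k,
$$
takes $(r_0,0)$ to $\big(r_0\prod_j\omega_j,\ r_0\sum_j\epsilon_j\prod_{i\ne j}\omega_i\big)$. Each of $A$, $B$, $Du$, $Dy$, $\alpha_\sigma u$, $\beta_\sigma y$, $\gamma_\sigma$ is obtained in this way with $r_0\in\{1,u,y\}$ and $\epsilon_j\in\{1,\sigma_j,1-\sigma_j\}$. Here $\omega_j$ is a product of at most two factors from $\{a_j,b_j\}$, whose choice may depend on $\sigma_j$. By \S\ref{SS:bits}, one step takes fixed width and depth $O(m)$, and reads the blocks of $a_j$ and $b_j$ a bounded number of times.

The second pass computes $\xi$ and $\zeta$. The third computes $\ell_{p,\sigma}$, reading $\sigma_j$ from $(\xi,\zeta)$ just before step $j$. The residual left at the end is $2^k\xi-[\sigma]\zeta$, and a fixed number of ReLU nodes then gives $F_{p,\sigma}$. This proves the first statement.

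Next, $(\xi,\zeta)$ are affine coordinates centered at $v_p$, and the last three entries of the minimum in \eqref{defF} are positively homogeneous in them. The third and fourth are positive on the ray $2^k\xi=([\sigma]+1/2)\zeta$, $\zeta>0$. For large $\Lambda$, they therefore exceed $|\ell_{p,\sigma}|$ on an open cone around this ray. Near $v_p$, so do $u$ and $1-u$. Hence $F^\theta=|\ell_{p,\sigma}|$ on the part of this cone near $v_p$, and the second statement follows.
\end{Proof}

From now on, $\Lambda$ is taken as in Lemma \ref{L:F}.

\subsection{A network for $F^\theta$ solves a polynomial system}

We now view $A_p,B_p,D_p,\gamma_{p,\sigma}$ as polynomials in $\theta$. Their degrees are at most $2k$.

\begin{lemma}\label{L:system}
For each $P\ge1$, there is a finite collection of systems of equations in the unknowns $(\theta,w)\in\C^m\times\C^P$, each of the form
\begin{align}
r_{p,i}(w)A_p(\theta)+s_{p,i}(w)B_p(\theta)+t_{p,i}(w)D_p(\theta)&=0,&& p\in\{0,1\}^M,\ \ 0\le i\le P,\label{sys1}\\
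\sum_{i=0}^P\lambda_{p,\sigma,i}(w)\,t_{p,i}(w)&=\gamma_{p,\sigma}(\theta),&& p\in\{0,1\}^M,\ \ \sigma\in\{0,1\}^k,\label{sys2}
\end{align}
with polynomials $r,s,t,\lambda$ of degree at most $P+1$, such that the following holds. If $F^\theta$ is the output on $[0,1]^2$ of a ReLU network with at most $P$ nonzero parameters, then $(\theta,w)$ solves one of these systems for some $w$.
\end{lemma}

\begin{Proof}
Let $w$ list the nonzero parameters, padded with zeros, and let $U\le P$ be the number of nodes. For $\epsilon\in\{0,1\}^U$, let $z_i^\epsilon$ be the affine function obtained from $z_i$ when the ReLU at each node $j$ is replaced by multiplication by $\epsilon_j$. Its coefficients are polynomials in $w$ of degree at most $U+1$.

Fix $p$. Let $Z:=\{j\le U:z_j(v_p)=0\}$. Define $\epsilon^0_j:=1$ if $z_j(v_p)>0$ and $\epsilon^0_j:=0$ otherwise, and put $g_i:=z_i^{\epsilon^0}$. Then $g_i(v_p)=z_i(v_p)$ for all $i$. Since $F^\theta(v_p)=0$, the functions $g_i$ with $i\in Z\cup\{U+1\}$ all vanish at $v_p$. Write them as $g_i=r_iu+s_iy+t_i$. Evaluating at $v_p$ and multiplying by $D$ gives \eqref{sys1}, after we renumber these functions and pad their list with zeros.

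Now let $\epsilon$ agree with $\epsilon^0$ outside $Z$. If $w_{ij}$ denotes the coefficient of $(z_j)_+$ in $z_i$, then
$$
z_i^\epsilon-g_i=\sum_{j<i}w_{ij}\big(\epsilon_j(z_j^\epsilon-g_j)+(\epsilon_j-\epsilon_j^0)g_j\big).
$$
By induction on $i$, it follows that
\begin{equation}\label{expand}
z_{U+1}^\epsilon=g_{U+1}+\sum_{j\in Z}\lambda_j(w)g_j,
\end{equation}
with polynomials $\lambda_j$ of degree at most $U$.

In a neighborhood of $v_p$, the nodes outside $Z$ keep their signs. For each $\sigma$, take the open set from Lemma \ref{L:F} inside this neighborhood, and shrink it until every node has constant sign on it. We find that $\pm\ell_{p,\sigma}=z_{U+1}^\epsilon$ on an open set, and hence identically, for some $\epsilon$ as above. The constant terms in \eqref{expand}, in the coordinates $(u,y)$, now give \eqref{sys2}.

The polynomials that we obtained depend only on the graph of the network and on the choices of $Z$, $\epsilon^0$, $\epsilon$ and the signs. So only finitely many systems occur.
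\end{Proof}

The next lemma shows that the weights cannot depend regularly on $\theta$ at a complex point where all the numbers $a_j,b_j$ of one vertex vanish. Let
$$
Q:=\{-1-j2^{-m}:\ 0\le j<2^m\}.
$$

\begin{lemma}\label{L:local}
Suppose that at least $2k$ coordinates of $\theta^*\in\C^m$ lie in $Q$, and that a system \eqref{sys1}--\eqref{sys2} has a holomorphic solution $w=w(\theta)$ in a neighborhood of $\theta^*$. Then $2^k\le P+1$.
\end{lemma}

\begin{Proof}
If $\theta_i^*\in Q$, then by \eqref{rho} there is a block $e$ with $\rho(e)=\theta_i-\theta_i^*$. We can therefore choose $p$ so that $a_1,b_1,\dots,a_k,b_k$ are $2k$ different coordinates of $\theta-\theta^*$. Set the remaining coordinates of $\theta-\theta^*$ to zero. The equations for this $p$ become identities between convergent power series in the independent variables $a_j,b_j$.

Fix $j$ and put $a_j=b_j=0$. Then $A=B=0$, while $D$ becomes the nonzero monomial $\prod_{l\ne j}a_lb_l$. By \eqref{sys1}, each $t_{p,i}$ becomes zero. This holds for every $j$, so each monomial in the series $t_{p,i}$ contains one variable from each of the $k$ pairs. In particular, $t_{p,i}$ has no terms of degree less than $k$. Let $t_{p,i}^{(k)}$ be its homogeneous part of degree $k$. The part of degree $k$ in \eqref{sys2} reads
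$$
\gamma_\sigma=\sum_{i=0}^P\lambda_{p,\sigma,i}(w(\theta^*))\,t_{p,i}^{(k)} .
$$
Thus $2^k$ distinct monomials lie in a space of dimension at most $P+1$.
\end{Proof}

Our network is given only at one real point $\theta$, far from any such $\theta^*$. Moreover, a weight such as $1/\prod_{q\in Q}(\theta_1-q)$ is singular on exponentially many hyperplanes. The next two subsections show that a solution can nevertheless be moved to some $\theta^*$.

\subsection{Equations with independent gradients}

The gradients of our equations may be degenerate at every solution. We first replace the equations by better ones, with only a modest increase in degree. The method of producing such polynomials from vanishing theorems is standard; see \cite{EV} and \cite[\S10.1]{Laz}.

We recall the facts that we need. Let $\mathfrak a$ be a nonzero ideal sheaf on $\PP^R$ generated by forms of degree $\Delta$. Take a log resolution $\pi$ of $\mathfrak a$, on which $\mathfrak a$ defines the divisor $\sum_i\nu_i\mathcal D_i$ and the relative canonical divisor is $\sum_i\kappa_i\mathcal D_i$. For rational $\tau>0$, the multiplier ideal $\mathcal J=\mathcal J(\mathfrak a^\tau)$ consists locally of the functions $g$ such that
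\begin{equation}\label{mult}
{\rm ord}_{\mathcal D_i}(g\circ\pi)\ge\lfloor\tau\nu_i\rfloor-\kappa_i\quad\hbox{for all }i .
\end{equation}
Nadel's theorem \cite[\S9.4]{Laz} states that $H^j(\PP^R,\mathcal J(l))=0$ when $j>0$ and $l+R+1>\tau\Delta$. By Mumford's regularity theorem \cite[\S1.8]{Laz}, it follows that $\mathcal J$ is generated by forms of degree $l$ for every integer $l\ge\tau\Delta$.

\begin{lemma}\label{L:reduced}
Let $X\subset\C^R$ be an irreducible component, of codimension $P\ge1$, of the common zero set of some polynomials of degree at most $\Delta$. Then there are $P$ polynomials of degree at most $R\Delta$ that vanish on $X$ and have linearly independent gradients at a general point of $X$.
\end{lemma}

\begin{Proof}
Homogenize the given polynomials to degree $\Delta$, and let $\mathfrak a$ be the ideal sheaf that they generate. Choose $\pi$ to factor through the blow-up of the projective closure $\overline X$. Let $\mathcal I$ be the set of indices with $\nu_i>0$ and $\pi(\mathcal D_i)\supset\overline X$. Since $X$ is a component of the zero set, we have $\pi(\mathcal D_i)=\overline X$ for $i\in\mathcal I$. The blow-up provides an index in $\mathcal I$ with $\kappa_i=P-1$. Hence
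$$
\tau:=\min_{i\in\mathcal I}\frac{\kappa_i+1}{\nu_i}\le P\le R .
$$
Near a general point of $X$, only the indices in $\mathcal I$ impose a condition in \eqref{mult}. For these indices the right side is at most $1$, with equality at least once. So near such a point, $\mathcal J$ is the ideal of all functions that vanish on $X$. This ideal is generated by forms of degree $R\Delta$, and their gradients span the conormal space of $X$ there. We select $P$ of them and dehomogenize.
\end{Proof}

\subsection{Moving the parameters}

We use Milnor's theorem \cite{Mil}: if a subset of $\R^l$ is defined by any number of polynomial equations of degree at most $\Delta'$, then the sum of its Betti numbers is at most $\Delta'(2\Delta'-1)^{l-1}$.

\begin{prop}\label{P:move}
Let $\mathcal Z\subset\C^m\times\C^P$ be the common zero set of polynomials of degree at most $\Delta$, where $P,\Delta\ge1$, and put $R:=m+P$. Suppose that the projection of $\mathcal Z$ to $\C^m$ is Zariski dense. Then for every set $Q\subset\C$ with $N\ge2$ elements, there is a point $\theta^*\in\C^m$ with at least
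\begin{equation}\label{many}
m-\frac{(2R+2)\log_2(2R^2\Delta)}{\log_2N}
\end{equation}
coordinates in $Q$, and a holomorphic map $w(\theta)$ defined near $\theta^*$, such that $(\theta,w(\theta))\in\mathcal Z$.
\end{prop}

\begin{Proof}
\emph{Step 1: a manifold of solutions with equations of low degree.}
Some irreducible component of $\mathcal Z$ has dense projection. Near a general point of this component, $\mathcal Z$ is smooth and the projection is a submersion. Choose some of the $w_j$ so that, together with $\theta$, they form local coordinates there, and add the linear equations that fix these $w_j$ at their values. Near the chosen point, the new zero set is a graph over $\theta$. So it has an irreducible component $X\subset\mathcal Z$ of dimension $m$, on which the projection is locally biholomorphic at a general point.

Lemma \ref{L:reduced} gives polynomials $E_1,\dots,E_P$ of degree at most $R\Delta$ that vanish on $X$. At a general point of $X$, the common kernel of their differentials is the tangent space of $X$, which meets $\{0\}\times\C^P$ only at zero. Hence $J:=\det(\partial E_i/\partial w_j)$ does not vanish identically on $X$. Let
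$$
Y:=\{(\theta,w,z)\in\C^{R+1}:\ E_1=\dots=E_P=0,\ zJ=1\}.
$$
These equations have degree at most $R^2\Delta$. By the implicit function theorem, $Y$ is a complex manifold of dimension $m$, and its projection to $\C^m$ is locally biholomorphic at \emph{every} point.

The set $Y_0$ of points of $Y$ with $(\theta,w)\in X$ is a nonempty irreducible closed subvariety of dimension $m$. Since $Y$ is smooth, $Y_0$ is a connected component of $Y$. Every point of $Y_0$ therefore lies on a local holomorphic solution $(\theta,w(\theta))\in\mathcal Z$. It remains to find a point of $Y_0$ with many coordinates in $Q$.

\smallskip\noindent
\emph{Step 2: counting cycles.}
Take a point of $Y_0$ for which the set $I:=\{i:\theta_i^*\in Q\}$ is as large as possible, and put $r:=m-|I|$. We may assume that $r\ge1$. Let $Y'$ and $Y_0'$ be the subsets of $Y$ and $Y_0$ on which $\theta_i=\theta_i^*$ for all $i\in I$, and call the remaining coordinates $\theta_1,\dots,\theta_r$. Then $Y_0'$ is a nonempty algebraic set which is open and closed in $Y'$. Its projection $\pi$ to $\C^r$ is locally biholomorphic. By the choice of $I$, none of $\theta_1,\dots,\theta_r$ takes a value in $Q$ on $Y_0'$. So the $N^r$ forms
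$$
\omega_q:=\frac{d\theta_1}{\theta_1-q_1}\wedge\dots\wedge\frac{d\theta_r}{\theta_r-q_r},\qquad q\in Q^r,
$$
are holomorphic and closed on $Y_0'$.

Since $\pi$ is dominant and generically finite, there is a nonzero polynomial $g$ on $\C^r$ such that $\pi$ is a covering over $\{g\ne0\}$, with a finite number $e\ge1$ of sheets. Fix positive numbers $\kappa_1,\dots,\kappa_r$ that are linearly independent over $\Q$, and consider the tori
$$
T_q:=\{\theta\in\C^r:\ |\theta_i-q_i|=\delta^{\kappa_i},\ i=1,\dots,r\}.
$$
For small $\delta$, one monomial in the Taylor expansion of $g$ at $q$ dominates the sum of all the others on $T_q$. So $g$ has no zero on $T_q$, and $\pi^{-1}(T_q)$ is a compact oriented $r$-manifold in $Y_0'$. If $\delta$ is also small compared with the gaps in $Q$, Cauchy's formula gives
$$
\int_{\pi^{-1}(T_q)}\omega_{q'}=
\begin{cases}e\,(2\pi\sqrt{-1})^r,&q'=q,\\ 0,&q'\ne q.\end{cases}
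$$
These $N^r$ cycles are thus independent in the homology of $Y_0'$, and hence in that of $Y'$. Milnor's theorem, applied to $Y'\subset\R^{2R+2}$, yields $N^r\le(2R^2\Delta)^{2R+2}$. This is the bound \eqref{many} for $|I|=m-r$.
\end{Proof}

\subsection{Proof of Theorem \ref{T:main}(ii)}

Let $m$ be large, and put
$$
P:=\Big\lfloor\frac{m^2}{100\log_2m}\Big\rfloor .
$$
Consider any one of the systems in Lemma \ref{L:system}. Its equations have degree at most $\Delta:=m^2$. We claim that the projection of its solution set to $\C^m$ is not Zariski dense.

Suppose that it is dense, and apply Proposition \ref{P:move} with the set $Q$ of Lemma \ref{L:local}, so that $N=2^m$. For large $m$, we have
$$
2R+2\le\frac{m^2}{20\log_2m},\qquad 2R^2\Delta\le m^7 .
$$
The number in \eqref{many} is therefore at least $13m/20\ge2k$. Lemma \ref{L:local} gives $m^2\le2^k\le P+1$, which is false. This proves the claim.

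There are finitely many systems, so all their projections lie in the zero set of a single nonzero polynomial. Take any $\theta\in(0,1/m)^m$ outside this zero set. By Lemma \ref{L:system}, every ReLU network that outputs $F^\theta$ has more than $P$ nonzero parameters.

Given $n$, we take $m:=\lfloor n/\log_2n\rfloor$ and $F_n:=F^\theta$. Then $km=O(n)$, so $F_n\in\Gamma^{C,Cn}(2)$ by Lemma \ref{L:F}, while $P\ge cn^2/\log^3n$. For $d>2$, we let $F_n$ ignore the other variables. A network for this function restricts to one for the case $d=2$ when those variables are set to zero.
\hfill$\Box$

\medskip
The proof works for almost every $\theta$. It also works for suitable rational $\theta$, but it gives no useful bound on the number of their digits. If the dimension is allowed to grow, there is a much simpler example whose coefficients are $\pm1$. It uses the hyperplane count of Dobkin and Lipton \cite{DL}, although the function itself is evaluated with only $O(d)$ additions and sign tests.

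\begin{prop}\label{P:explicit}
Every ReLU network that outputs the continuous function
$$
F(x,y):=\Big(\min_{i\le d}|y_i|-\Big|\sum_{i=1}^d{\rm sign}(y_i)\,x_i\Big|\Big)_+,\qquad x,y\in[-1,1]^d,
$$
has at least $(d-1)(d-2)/4$ nodes.
\end{prop}

\begin{Proof}
Classify the points $(x,0)$ by the signs $+,0,-$ of the $U$ pre-activations. There are at most $3^U$ classes, and each is convex. By the chain rule, every one-sided directional derivative of the output is constant on each class. For $\sigma\in\{\pm1\}^d$, the derivative of $F$ at $(x,0)$ in the direction $(0,\sigma)$ is $1$ if $\sigma\cdot x=0$ and $0$ otherwise. So no class meets two of the open regions cut out by the hyperplanes $\sigma\cdot x=0$. These regions correspond to the threshold functions of $d-1$ Boolean variables, of which there are at least $2^{(d-1)(d-2)/2}$; see \cite{Mur}.
\end{Proof}

\section{Approximation of the outputs of gated networks}\label{S:approx}

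In this section, we show that the cost found in Theorem \ref{T:main}(ii) disappears as soon as any positive error is allowed. The proof takes a median of shifted copies, an idea used in \cite{LSYZ}.

\begin{theorem}\label{T:closure}
Every continuous $f\in\Gamma^{W,L}(d)$ lies in the closure of $\Upsilon^{CW,CL}(d)$ in $C([0,1]^d)$, where $C$ depends only on $d$.
\end{theorem}

\begin{Proof}
Let $H$ be as in \S\ref{SS:soft}. The normals of any $d+1$ hyperplanes are linearly dependent. So if $d+1$ of the points $x+v_0,\dots,x+v_{2d}$ lie in $H$ for some $x$, then $(v_0,\dots,v_{2d})$ satisfies one of finitely many nontrivial affine equations. Choose small shifts $v_i$ that satisfy none of them.

By compactness, there is a $\delta>0$ such that for each $x\in[0,1]^d$, at least $d+1$ of the points $x+v_i$ have distance at least $\delta$ from $H$. Lemma \ref{L:soft} gives a network with $\Psi(x+v_i,x+v_i)=f(x+v_i)$ at all such points. The median of the $2d+1$ values $\Psi(x+v_i,x+v_i)$ then differs from $f(x)$ by at most $\max_i|f(x+v_i)-f(x)|$. This tends to zero uniformly with the shifts, while the size of the network stays the same.
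\end{Proof}

Petersen, Raslan and Voigtlaender \cite{PRV} proved that the outputs of ReLU networks with one hidden layer of given width form a closed set in the uniform norm, and they left the deep case open. Theorems \ref{T:main}(ii) and \ref{T:closure} show that closedness fails for deep networks, and by a wide margin.

\begin{cor}\label{C:closure}
Let $d\ge2$. For all large $n$, the uniform closure of $\Upsilon^{C,Cn}(d)$ contains a function that belongs to $\Upsilon^{W,L}(d)$ only if $W^2L\ge cn^2/\log^3n$. Here $C,c$ depend only on $d$. In particular, this function has no best approximation from $\Upsilon^{C,Cn}(d)$.
\end{cor}

\section{Relation to refinement and subdivision}\label{S:refine}

Theorem \ref{T:main}(ii) shows that the multivariate results in \cite{G1,GB,G2} depend on more than the continuity of $V^ng$. We now isolate a property that suffices.

Call a node \eqref{gate} a \emph{branch} if it is not a ReLU node, and say that a branch is \emph{tied} when its test is zero. A \emph{run} at $x$ is an evaluation of the network in which each tied branch may output either $a$ or $0$.

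\begin{theorem}\label{T:ties}
Consider a gated network of width $W$ and depth $L$. Suppose that for each $x\in[0,1]^d$, all runs at $x$ have the same output $f(x)$, and each of them has at most $K$ ties. Then $f\in\Upsilon^{C4^KW,\,C(L+K)}(d)$, with an absolute constant $C$.
\end{theorem}

\begin{Proof}
Number the branches $1,\dots,G$, layer by layer. Let $\mu$ bound all the values $|a|$ that occur on $[0,1]^d$ when the branches are frozen in any way. For $q\in[0,1]^G$, let branch $i$ output $\Pi_\mu(a,q_i-1)$. When $q$ is binary, this equals $q_ia$. The output $\Phi(x,q)$ and the tests $b_i(x,q)$ are then CPwL, and so is the penalty
$$
\nu(x,q):=\sum_{i=1}^G\min\{q_i+(b_i)_+,\ 1-q_i+(-b_i)_+\}\ge0 .
$$
It vanishes exactly when $q$ is binary and describes a run at $x$.

The finitely many closed sets $\{x:\nu(x,q)=0\}$ cover the cube, and $f=\Phi(\cdot,q)$ on each of them. Hence $f$ is CPwL. Triangulate $[0,1]^{d+G}$ so that $f-\Phi$ and $\nu$ are affine on each simplex. Comparing them at the vertices, we find a constant $\Lambda$ such that
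\begin{equation}\label{penalty}
f(x)\le\Phi(x,q)+\Lambda\nu(x,q)\quad\hbox{for all }(x,q),\quad\hbox{with equality if $q$ is a run at $x$.}
\end{equation}
It is therefore enough to build a few networks that guess $q$, such that at every $x$ one of the guesses is a run. Then $f$ is the minimum of the resulting right sides of \eqref{penalty}.

By compactness, there is a $\delta>0$ such that every run has at most $K$ branches with $|b_i|<(K+2)\delta$. For $1\le j\le K+1$, let $\psi_j(t):=\min\{1,(t/\delta-j)_+\}$. For $\sigma\in\{0,1\}^K$, let $s_\sigma:\R\to[0,1]$ be a CPwL function with at most $K$ breakpoints and $s_\sigma(l)=\sigma_l$ for $1\le l\le K$. The network with index $(j,\sigma)$ sets, as it proceeds through the layers,
$$
e_i:=1-\psi_j(b_i)-\psi_j(-b_i),\qquad q_i:=\psi_j(b_i)+\min\{e_i,\ s_\sigma(e_1+\dots+e_i)\}\in[0,1].
$$
It computes the right side of \eqref{penalty} with width $C(K+1)W$ and depth $CL$.

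Given a run at $x$, choose $j$ so that none of its values $|b_i|$ lies in $(j\delta,(j+1)\delta)$. Let $\sigma$ begin with its decisions at the branches with $|b_i|\le j\delta$. By induction on $i$, the network $(j,\sigma)$ reproduces this run. Taking the minimum over all $(K+1)2^K$ networks completes the proof.
\end{Proof}

\begin{remark}
{\rm Exponential dependence on $K$ cannot be avoided. The network in Lemma \ref{L:F} satisfies the hypothesis with $K=k+O(1)$. Indeed, at most one bit position of $x$ can be tied, that position is read a bounded number of times, and $\sigma$ has $k$ bits. If any tie occurs at $(x,y)$, every run there outputs zero. Since $k=O(\log n)$, a bound with the factor $2^{o(K)}$ in width and depth would contradict Theorem \ref{T:main}(ii).}
\end{remark}

Let us see how this applies to refinement. Let $\mathsf M$ be an expanding integer matrix, let $Vg(x):=\sum_lc_lg(\mathsf Mx-l)$ with a finite mask, and let $g$ be CPwL with compact support. Then
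$$
V^ng(x)=\sum_{i\in\Z^d}u^n_i\,g(\mathsf M^nx-i),\qquad u^{j+1}_i=\sum_{l\in\Z^d}c_{i-\mathsf Ml}\,u^j_l,
$$
where $u^0$ is the Kronecker sequence. Fix offsets $\tau_1,\dots,\tau_n\in(0,1)^d$ whose coordinates, together with $1$, are linearly independent over $\Q$.

A first pass starts from $i_0=0$ and finds points $i_j\in\Z^d$ with $y_j:=\mathsf M^jx-i_j\in\tau_j+[0,1]^d$. It does so by comparing the coordinates of $\mathsf My_{j-1}-\tau_j$ with a fixed finite set of integers. The outcomes are stored as digits $0,1$ in base $4$, from which they can be read later without ties. Since $\mathsf M$ is expanding, a suitable fixed window of $u^j$ around $i_j$ is obtained from the window of $u^{j-1}$ around $i_{j-1}$ by one of finitely many matrices, selected by $i_j-\mathsf Mi_{j-1}$. A second pass applies these matrices to $g(y_n-l)u^0$, for each of the boundedly many relevant $l$, and adds the entries at $i_n+l$.

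The result is $V^ng(x)$, however the ties are broken. A tie means that a coordinate of $\mathsf M^jx-\tau_j$ is an integer. Any $d+1$ rational linear forms in $x$ are dependent over $\Q$, so the choice of the offsets allows at most $d$ ties. Theorem \ref{T:ties} now gives $V^ng\in\Sigma_n$ on any fixed cube. This recovers the theorem of \cite{DDD} and the homogeneous case of \cite{GB,G2}.

In one variable no condition on ties is needed, and the refinement rule may itself be discontinuous. Consider a subdivision scheme
$$
u^{j+1}_{2i+e}=S_e(u^j_{i-r},\dots,u^j_{i+r}),\qquad e=0,1,
$$
where $S_0,S_1$ are outputs of gated networks and $S_e(tu)=tS_e(u)$ for $t\ge0$. Examples are the ENO schemes \cite{CDM}, which choose their stencil by comparing differences of the data. Let $f_n$ be the CPwL interpolant of the values $u_i^n$ at the points $i2^{-n}$.

\begin{cor}\label{C:sub}
We have $f_n\in\Upsilon^{C,Cn}(1)$, with $C$ depending only on the scheme. In particular, if $f_n$ converges uniformly at a geometric rate, then its limit is approximated by $\Sigma_n$ with exponential accuracy.
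\end{cor}

\begin{Proof}
Read $n$ bits from $(x,1)$ to write $2^nx=i+\xi$ with $0\le\xi\le1$, so that $f_n(x)=(1-\xi)u^n_i+\xi u^n_{i+1}$. A window of radius $2r+1$ around an index $l$ at one level determines the windows of that radius around $2l$ and $2l+1$ at the next. Read the bits again, and propagate these windows from the two initial sequences $(1-\xi)u^0$ and $\xi u^0$. By homogeneity, this produces both terms of $f_n(x)$. Thus $f_n\in\Gamma^{C,Cn}(1)$, and Theorem \ref{T:main}(i) applies.
\end{Proof}

Finally, we point out what is left open. For $d\ge2$ and arbitrary real constants, we have not proved any polynomial upper bound on the cost of removing branching. We do not know whether the true cost is quadratic or much larger.

\begin{thebibliography}{99}
\small

\bibitem{ABMM} R. Arora, A. Basu, P. Mianjy, A. Mukherjee, \emph{Understanding deep neural networks with rectified linear units}, ICLR 2018.

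\bibitem{BO} M. Ben-Or, \emph{Lower bounds for algebraic computation trees}, Proc. 15th ACM STOC (1983), 80--86.

\bibitem{BG1} B. Bolorkhuu, T. Gantumur, \emph{Exact loop controllers for ReLU realization of homogeneous curve refinements}, arXiv:2605.01655.

\bibitem{BG2} B. Bolorkhuu, T. Gantumur, \emph{Exact ReLU realization of affine one-dimensional refinement iterates via residual memory and offset frames}, arXiv:2607.20586.

\bibitem{Br} W. Bruns, \emph{``Jede'' endliche freie Aufl\"osung ist freie Aufl\"osung eines von drei Elementen erzeugten Ideals}, J. Algebra 39 (1976), 429--439.

\bibitem{CDM} A. Cohen, N. Dyn, B. Matei, \emph{Quasilinear subdivision schemes with applications to ENO interpolation}, Appl. Comput. Harmon. Anal. 15 (2003), 89--116.

\bibitem{DDD} I. Daubechies, R. DeVore, N. Dym, S. Faigenbaum-Golovin, S. Z. Kovalsky, K.-C. Lin, J. Park, G. Petrova, B. Sober, \emph{Neural network approximation of refinable functions}, IEEE Trans. Inform. Theory 69 (2023), 482--495.

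\bibitem{DHP} R. DeVore, B. Hanin, G. Petrova, \emph{Neural network approximation}, Acta Numer. 30 (2021), 327--444.

\bibitem{DL} D. Dobkin, R. J. Lipton, \emph{A lower bound of $\frac12n^2$ on linear search programs for the knapsack problem}, J. Comput. System Sci. 16 (1978), 413--417.

\bibitem{EV} H. Esnault, E. Viehweg, \emph{Sur une minoration du degr\'e d'hypersurfaces s'annulant en certains points}, Math. Ann. 263 (1983), 75--86.

\bibitem{G1} T. Gantumur, \emph{Exact ReLU realization of tensor-product refinement iterates}, arXiv:2605.03917.

\bibitem{G2} T. Gantumur, \emph{Exact ReLU realization of lattice refinement via periodization}, arXiv:2612.46564.

\bibitem{GB} T. Gantumur, B. Bolorkhuu, \emph{Atlas selectors and residual memory for exact ReLU realization of lattice refinement iterates}, arXiv:2612.33135.

\bibitem{HS} C. Hertrich, L. Sering, \emph{ReLU neural networks of polynomial size for exact maximum flow computation}, IPCO 2023.

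\bibitem{Huy} D. Huybrechs, \emph{On the algorithmic construction of deep ReLU networks}, arXiv:2506.19104.

\bibitem{Laz} R. Lazarsfeld, \emph{Positivity in Algebraic Geometry I, II}, Springer, 2004.

\bibitem{LW} Y. Li, Y. Wang, \emph{Chronological stability for nonstationary matrix refinement}, arXiv:2609.13981.

\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang, S. Zhang, \emph{Deep network approximation for smooth functions}, SIAM J. Math. Anal. 53 (2021), 5465--5506.

\bibitem{Mil} J. Milnor, \emph{On the Betti numbers of real varieties}, Proc. Amer. Math. Soc. 15 (1964), 275--280.

\bibitem{Mur} S. Muroga, \emph{Threshold Logic and Its Applications}, Wiley, 1971.

\bibitem{PRV} P. Petersen, M. Raslan, F. Voigtlaender, \emph{Topological properties of the set of functions generated by neural networks of fixed size}, Found. Comput. Math. 21 (2021), 375--444.

\bibitem{Str} V. Strassen, \emph{Die Berechnungskomplexit\"at von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten}, Numer. Math. 20 (1973), 238--251.

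\bibitem{Yao} A. C. Yao, \emph{Decision tree complexity and Betti numbers}, J. Comput. System Sci. 55 (1997), 36--43.

\end{thebibliography}
\end{document}
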